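# A Short Proof of the Approximation Theorems for Locally Stabilizing Neural Network Controllers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Nakamura-Zimmerer, Gong, and Kang introduced two families of neural network feedback controllers whose linearization at an equilibrium is fixed in advance, and proved that both are universal approximators. Their argument builds a smooth surrogate for the target with the Stone-Weierstrass theorem, and then either approximates the surrogate together with its derivatives or factors it by an integral formula. We show that all three steps can be dropped. For the "Jacobian" family, one extra neuron per output cancels the Jacobian of any network at the equilibrium while changing its values arbitrarily little. For the "matrix" family, a rank-one formula factors the nonlinear part of the target exactly. The proofs use one hidden layer and apply to every bounded, non-constant, continuously differentiable activation. The only approximation result taken without proof is the Weierstrass theorem on polynomials.

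## I. INTRODUCTION

A neural network (NN) that is uniformly close to a stabilizing feedback law need not be stabilizing, because uniform closeness says nothing about the linearization at the equilibrium. One remedy is to build the desired linearization into the model. One must then check that the constrained model can still approximate the nonlinear law.

The *QRnet* controllers of [2], [3] combine an NN with a linear quadratic regulator (LQR). In [1], Nakamura-Zimmerer, Gong, and Kang refine them into "Jacobian" and "matrix" architectures, which reproduce the LQR gain for all values of the weights. The main results of that work, [1, Theorems 1 and 2], state that both architectures are universal approximators.

The proofs in [1], which are the only ones we know of, first replace the nonlinear part of the target by a $\mathcal C^1$ function whose value and Jacobian vanish at the equilibrium. This surrogate comes from the Stone-Weierstrass theorem applied to a specially chosen algebra. The "Jacobian" case then invokes simultaneous NN approximation of a function and its derivatives (see [4]). The "matrix" case factors the surrogate by integrating its Jacobian along line segments.

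Two recent works treat neighboring problems. Pacifico et al. [5] impose finitely many function values on an NN approximant by appending correction neurons. Their correction is small because the residuals are already small, which need not be true of a residual in the Jacobian. Barreau and Bastianello [6, Lemma 3] factor the cubic remainder of a Lyapunov function. They use a cutoff to join a Taylor formula near the origin to an algebraic formula away from it.

The purpose of this note is to prove both theorems of [1] with one explicit formula each. The underlying ideas are familiar. A small but steep perturbation can change a derivative by any amount, a fact used for instance to manipulate NN gradients [7]. The rank-one factorization is known in state-dependent Riccati control [8], and is the first-order analogue of the algebraic formula in [6]. Our contribution is to observe that these ideas reduce both theorems to plain uniform approximation, with no surrogate and no derivative estimates. To keep the argument complete we also prove uniform approximation, by the classical method of Leshno, Lin, Pinkus, and Schocken [9].

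Section II fixes notation. Section III states the theorems and describes the constructions, and Section IV compares them with the original argument. The Appendix contains the full proofs.

## II. PROBLEM SETTING

Let $\mathbb X\subset\mathbb R^n$ be a compact set with the equilibrium $\mathbf 0$ in its interior. We write $\|\cdot\|$ for the $\ell^1$ norm of a vector and for the induced norm of a matrix. For a continuous function $\mathbf g$ we set $\|\mathbf g\|_{\mathbb X}:=\max_{\mathbf x\in\mathbb X}\|\mathbf g(\mathbf x)\|$.

Fix any bounded, non-constant activation $\rho\in\mathcal C^1(\mathbb R)$. By an NN we mean a feedforward network with one hidden layer, that is, a finite sum

$$\mathcal N(\mathbf x)=\sum_i \mathbf c_i\,\rho\left(\mathbf w_i^T\mathbf x+b_i\right), \tag{1}$$

where $\mathbf w_i\in\mathbb R^n$, $b_i\in\mathbb R$, and the $\mathbf c_i$ are scalars, vectors, or matrices as required. NNs with a given output space form a vector space and are $\mathcal C^1$ on $\mathbb R^n$.

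Let $\mathbf A\in\mathbb R^{d\times n}$. For an NN with values in $\mathbb R^d$, the "Jacobian" *QRnet* is

$$\widehat{\mathbf f}_{\rm Jac}(\mathbf x):=\left[\mathbf A-\tfrac{\partial\mathcal N}{\partial\mathbf x}(\mathbf 0)\right]\mathbf x+\mathcal N(\mathbf x)-\mathcal N(\mathbf 0). \tag{2}$$

For an NN with values in $\mathbb R^{d\times n}$, the "matrix" *QRnet* is

$$\widehat{\mathbf f}_{\rm mat}(\mathbf x):=\left[\mathbf A+\mathcal N(\mathbf x)-\mathcal N(\mathbf 0)\right]\mathbf x. \tag{3}$$

Both models equal $\mathbf A\mathbf x+o(\|\mathbf x\|)$ near $\mathbf 0$, whatever the weights. This is the source of the local stability guarantee in [1], where the target is the optimal control or the value gradient and $\mathbf A\mathbf x$ is its LQR approximation. As in [1], the approximation theorems concern the models without control saturation.

## III. APPROXIMATION CAPACITY

The next two statements contain [1, Theorems 1 and 2]. There the target is assumed to be $\mathcal C^1$ near $\mathbf 0$, whereas we need only differentiability at that point.

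**Theorem 1 (Jacobian *QRnet* approximation):**
Let $\mathbf f:\mathbb X\to\mathbb R^d$ be continuous on $\mathbb X$ and differentiable at $\mathbf 0$, with $\mathbf f(\mathbf 0)=\mathbf 0$ and $\mathbf A=[\partial\mathbf f/\partial\mathbf x](\mathbf 0)$. For every $\varepsilon>0$ there is an NN $\mathcal N:\mathbb R^n\to\mathbb R^d$ for which

$$\big\|\mathbf f-\widehat{\mathbf f}_{\rm Jac}\big\|_{\mathbb X}<\varepsilon.$$

The proof starts from any NN close to the nonlinear part $\mathbf f(\mathbf x)-\mathbf A\mathbf x$. It appends $d$ neurons with input weights of order $k$ and output weights of order $1/k$. Their Jacobian at $\mathbf 0$ does not depend on $k$ and cancels that of the original NN, while their values tend to zero as $k\to\infty$.

**Theorem 2 (Matrix *QRnet* approximation):**
Let $\mathbf f$ and $\mathbf A$ be as in Theorem 1. For every $\varepsilon>0$ there is an NN $\mathcal N:\mathbb R^n\to\mathbb R^{d\times n}$ for which

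$$\big\|\mathbf f-\widehat{\mathbf f}_{\rm mat}\big\|_{\mathbb X}<\varepsilon.$$

Here the proof writes the nonlinear part as $\mathbf H(\mathbf x)\mathbf x$, with $\mathbf H$ explicit and continuous, and approximates $\mathbf H$. The formula is pointwise, so it does not matter whether $\mathbb X$ contains the segment from $\mathbf 0$ to $\mathbf x$.

The first construction also bounds the cost of the constraint. If an ordinary NN with $w$ neurons approximates $\mathbf f(\mathbf x)-\mathbf A\mathbf x$ with uniform error below $\delta$, then (2) approximates $\mathbf f$ with error below $2\delta$ using $w+d$ neurons. The added neurons may be steep. Like the theorems in [1], ours assert no bound on the weights or on derivatives away from $\mathbf 0$.

## IV. CONCLUSION

Both *QRnet* approximation theorems follow from uniform approximation and a single formula, (6) or (7) below. Table 1 lists the steps this saves.

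| step | proof in [1] | present proof |
|---|---|---|
| preparing the target | $\mathcal C^1$ surrogate from a special algebra | none |
| NN approximation | values and first derivatives (cited) | values only (proved below) |
| Jacobian term in (2) | estimated through the surrogate | exactly zero |
| factorization for (3) | integral of the surrogate's Jacobian | rank-one formula |

Table 1: Ingredients of the two proofs.

## APPENDIX: PROOFS OF APPROXIMATION CAPACITY

We state the Weierstrass theorem, deduce uniform approximation by NNs, and then prove Theorems 1 and 2 in Sections A and B. Lemma 1 is due to Hornik [4], and its proof follows the method of [9]. A reader who knows it can go directly to (5).

**Theorem 3 (Weierstrass; see [10, Chapter 7]):**
Every continuous real function on a compact subset of $\mathbb R^n$ is a uniform limit of polynomials.

**Lemma 1 (Uniform approximation):**
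Every continuous scalar-, vector-, or matrix-valued function on $\mathbb X$ is a uniform limit of NNs.

*Proof:* Working entry by entry, it suffices to treat scalar functions. Let $\mathcal V$ be the uniform closure of the scalar NNs in $\mathcal C(\mathbb X)$. It is a closed subspace, so by Theorem 3 we need only show that it contains every monomial $\mathbf x^\alpha$.

Let $\tau(t):=\int\rho(t-s)\varphi(s)\,ds$, where $\varphi$ is a $\mathcal C^\infty$ probability density supported so close to $0$ that $\tau$, like $\rho$, is non-constant. Then $\tau$ is $\mathcal C^\infty$ and bounded. It is therefore not a polynomial, and no $\tau^{(m)}$, $m\ge0$, vanishes identically. We claim that for every multi-index $\alpha$,

$$\mathbf x^\alpha\,\tau^{(|\alpha|)}\left(\mathbf w^T\mathbf x+b\right)\in\mathcal V\qquad\text{for all }\mathbf w\in\mathbb R^n,\ b\in\mathbb R. \tag{4}$$

For $\alpha=0$, the Riemann sums of $\int\rho(\mathbf w^T\mathbf x+b-s)\varphi(s)\,ds$ are NNs, and they converge uniformly on $\mathbb X$ by uniform continuity of the integrand. If (4) holds for $\alpha$, then the difference quotients of this function with respect to $w_j$ lie in $\mathcal V$. By smoothness they converge uniformly on $\mathbb X$ to its $w_j$-derivative, which gives (4) with $\alpha_j$ increased by one. The claim follows by induction.

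Taking $\mathbf w=\mathbf 0$ and $b$ with $\tau^{(|\alpha|)}(b)\ne0$ gives $\mathbf x^\alpha\in\mathcal V$. ∎

In both remaining proofs we use the continuous function

$$\mathbf g(\mathbf x):=\mathbf f(\mathbf x)-\mathbf A\mathbf x,\qquad \mathbf g(\mathbf 0)=\mathbf 0. \tag{5}$$

### A. PROOF OF THEOREM 1

By Lemma 1, choose an NN $\mathcal M$ with $\|\mathbf g-\mathcal M\|_{\mathbb X}<\varepsilon/2$, and let $\mathbf J:=[\partial\mathcal M/\partial\mathbf x](\mathbf 0)$. Since $\rho$ is non-constant, there is $b$ with $\rho'(b)\ne0$. For $k>0$ define the NN

$$\mathcal N(\mathbf x):=\mathcal M(\mathbf x)-\frac{\rho\left(k\mathbf J\mathbf x+b\mathbf 1\right)}{k\,\rho'(b)}, \tag{6}$$

where $\mathbf 1=(1,\dots,1)^T\in\mathbb R^d$ and $\rho$ acts on each component. The chain rule gives $[\partial\mathcal N/\partial\mathbf x](\mathbf 0)=\mathbf J-\mathbf J=\mathbf 0$.

Since $\rho$ is bounded, $\mathcal N\to\mathcal M$ uniformly as $k\to\infty$. Fix $k$ so large that $\mathbf e:=\mathbf g-\mathcal N$ satisfies $\|\mathbf e\|_{\mathbb X}<\varepsilon/2$. By (2) and (5), for every $\mathbf x\in\mathbb X$,

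$$\big\|\mathbf f(\mathbf x)-\widehat{\mathbf f}_{\rm Jac}(\mathbf x)\big\|=\|\mathbf e(\mathbf x)-\mathbf e(\mathbf 0)\|\le2\|\mathbf e\|_{\mathbb X}<\varepsilon.\qquad∎$$

### B. PROOF OF THEOREM 2

Define $\mathbf H:\mathbb X\to\mathbb R^{d\times n}$ by

$$\mathbf H(\mathbf x):=\frac{\mathbf g(\mathbf x)\,\mathbf x^T}{\mathbf x^T\mathbf x}\quad\text{for }\mathbf x\ne\mathbf 0,\qquad\mathbf H(\mathbf 0):=\mathbf 0. \tag{7}$$

Then $\mathbf H(\mathbf x)\mathbf x=\mathbf g(\mathbf x)$ on $\mathbb X$. Each entry of $\mathbf H(\mathbf x)$ has modulus at most $\|\mathbf g(\mathbf x)\|/\sqrt{\mathbf x^T\mathbf x}$, which tends to zero as $\mathbf x\to\mathbf 0$ because $\mathbf A$ is the derivative of $\mathbf f$ at $\mathbf 0$. Hence $\mathbf H$ is continuous on $\mathbb X$.

Let $B:=\max_{\mathbf x\in\mathbb X}\|\mathbf x\|>0$. By Lemma 1, choose an NN $\mathcal N$ such that $\mathbf E:=\mathbf H-\mathcal N$ satisfies $\|\mathbf E\|_{\mathbb X}<\varepsilon/(2B)$. By (3) and (7), for every $\mathbf x\in\mathbb X$,

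$$\big\|\mathbf f(\mathbf x)-\widehat{\mathbf f}_{\rm mat}(\mathbf x)\big\|=\big\|[\mathbf E(\mathbf x)-\mathbf E(\mathbf 0)]\,\mathbf x\big\|\le2B\|\mathbf E\|_{\mathbb X}<\varepsilon.\qquad∎$$
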